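# A Sharp Convergence Threshold for Q(β) Control with Options that Terminate Off-Policy

Claude

*Autonomous unpublished manuscript*

## Abstract

Q(β) executes options with one termination probability, $\zeta$, and learns their values for another, $\beta$. It is meant to be run with $\zeta$ well below $\beta$, so that long options supply the speed and short options the solution. Its control guarantee covers only the expected iteration from a pessimistic start, and online convergence was left as a conjecture. We show that for tabular Q(β) with greedy targets and discount $\gamma$, the guarantee extends exactly as far as the threshold $\beta-\zeta=(1-\gamma)/\gamma$. Strictly below it, the expected iteration converges from every start, and so does the online algorithm under the usual step-size and visitation conditions. For all constant terminations strictly above it, we construct an MDP on which the expected iteration has an attracting cycle of suboptimal policies. We also construct one on which the online algorithm, with uniformly random restarts and a common step-size sequence, fails with positive probability from every initialization. In continuing tasks, constant terminations below the threshold at most double the contraction gap of on-policy learning.

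## Introduction

An agent that acts through options (Sutton, Precup, and Singh 1999) must decide how long to commit to them. Long commitments carry reward information far in a single update. Short commitments let the agent abandon an option that has become a poor choice. Harutyunyan et al. (2018) proposed Q(β) to obtain both benefits. Options run with a small *behavior* termination probability $\zeta$, and an off-policy correction yields their values under a large *target* termination probability $\beta$.

Those authors show that the expected control iteration converges for any $\beta$ and $\zeta$ if the initial estimate is pessimistic (their Theorem 2). They conjecture that the online algorithm converges as well. Pessimism can look like a technical convenience, since for each fixed policy over options the update is a contraction.

We show that it hides a real instability, which appears at

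$$\beta-\zeta=\frac{1-\gamma}{\gamma}.$$

For greedy targets and constant terminations, convergence in all MDPs and from all starts holds strictly below this value and fails strictly above it. This is so both for the expected iteration and online. Our online counterexample uses uniformly random restarts and a common step-size sequence, and it fails with positive probability even from a pessimistic start.

The safe range allows the target about one extra termination per effective horizon. At $\gamma=0.99$ and $\zeta=0$, the default in the control experiments of Harutyunyan et al., it ends at $\beta=1/99$.

We begin with a recursion for the error of Q(β) and use it to build a state that amplifies errors. We then state the convergence theorem, the two counterexamples, and a bound on the speed-up available in the safe range. All proofs are in the appendix.

## Framework and notation

Consider a finite MDP with discount $\gamma\in(0,1)$ and non-terminal states $\mathcal S$. There may also be a terminal state, where options end and all values are zero. Each of finitely many options $o$ is available everywhere. It has a Markov policy $\pi^o$, a target termination $\beta^o(s)$, and a behavior termination $\zeta^o(s)$. Terminations are *constant* if they depend on neither $s$ nor $o$.

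Functions of state-option pairs are multiplied pointwise, and $\|\cdot\|$ is the maximum norm. Let $r(s,o)$ be the mean one-step reward, and let

$$(\mathcal Pf)(s,o)=\sum_{s'\in\mathcal S}p^{\pi^o}_{ss'}f(s',o).$$

The control solution $q^*$ is the fixed point of

$$\mathcal Tq=r+\gamma\mathcal P\big[(1-\beta)q+\beta\max_{o'}q(\cdot,o')\big].$$

A deterministic policy over options $\mu$ is *suboptimal* if $q^*(s,\mu(s))<\max_oq^*(s,o)$ for some $s$. If $q_k\to q^*$, only finitely many of the greedy policies are suboptimal.

### The expected iteration

Let $\mu$ be deterministic and greedy for $q$, with ties broken arbitrarily. The trace of Q(β) is

$$c(s,o)=\begin{cases}1-\zeta^o(s)&\text{if }o=\mu(s),\\(1-\zeta^o(s))(1-\beta^o(s))&\text{otherwise.}\end{cases}$$

The expected update $\mathcal Rq$ is the solution of

$$\mathcal Rq-q=\mathcal Tq-q+\gamma\mathcal P[c\,(\mathcal Rq-q)].\tag{1}$$

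The *expected iteration* is $q_{k+1}=\mathcal Rq_k$. A start is *pessimistic* if $\mathcal Tq_0\ge q_0$.

### The online algorithm

In round $k$, the target policy $\mu_k$ is greedy for $q_k$. An option $o$ is started at a state $S_0$ and runs under $\zeta$ until it ends, at time $D$. For each $t<D$, the algorithm adds to $q(S_t,o)$ the increment

$$\alpha_k\sum_{i=t}^{D-1}\gamma^{i-t}\delta_i\prod_{j=t+1}^{i}\Big(1-\beta^o(S_j)\,\mathbb I\{o\ne\mu_k(S_j)\}\Big),$$

where

$$\delta_i=R_{i+1}+\gamma\big[(1-\beta)q_k+\beta\max_{o'}q_k(\cdot,o')\big](S_{i+1},o)-q_k(S_i,o).$$

Increments from repeated visits are summed. This is the forward view of Harutyunyan et al., with exploration kept separate from the target policy.

In the online setting we always assume that executions end with probability one from every start. The step sizes are deterministic and positive, with $\sum\alpha_k=\infty$ and $\sum\alpha_k^2<\infty$.

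## The error of off-policy termination

Write

$$u=q^*-q,\qquad F=q^*-\mathcal Rq,\qquad W(s)=\max_oq^*(s,o)-\max_oq(s,o).$$

Thus $u$ and $F$ are the errors before and after an update, and positive errors are underestimates. Let $f^+$ and $f^-$ denote the positive and negative parts of $f$.

**Proposition 1.** *For all terminations,*

$$F=\gamma\mathcal P\big[(1-\beta-c)u+\beta W+cF\big].\tag{2}$$

*Let $\gamma'=\gamma(1+\|(\beta-\zeta)^+\|)$. There is a constant $C$, independent of $q$, such that*

$$\|F^-\|\le\gamma\|u^-\|,\qquad\|F^+\|\le\gamma'\max(\|u^+\|,\|F^+\|)+\|u^-\|,\qquad\|F\|\le\gamma\|u\|+C.\tag{3}$$

Overestimates therefore always shrink. Underestimates can grow when $\gamma'>1$, as we now show.

### A state that amplifies errors

Take constant terminations and a number $g\in(0,\gamma]$. A *ring* consists of an even number of layers of states, arranged in a cycle. Each layer has a *gap* $\Delta>0$.

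There are two options. At each state, one option *stays* in place and the other *goes* to a uniformly random state of the preceding layer. The roles alternate between layers, so the option that enters a layer is the one that stays there. Each move is made with probability $g/\gamma$. Otherwise the option quits to the terminal state.

The mean reward is $-(1-g+g\beta)\Delta$ for staying. For going it is $g(1-\beta)\Delta'$, where $\Delta'$ is the gap of the preceding layer. Substitution in $\mathcal T$ gives $q^*(s,\text{stay})=-\Delta$ and $q^*(s,\text{go})=0$, so staying is always a mistake.

Put $x_s=u(s,\text{stay})$, $y_s=u(s,\text{go})$ and $\Phi_s=F(s,\text{stay})$. Then $W(s)=\min(y_s,x_s+\Delta)$, and solving (2) gives

$$\Phi_s=\begin{cases}\theta x_s+\rho\Delta&\text{if stay is greedy, which requires }y_s\ge x_s+\Delta,\\Ax_s+By_s&\text{if go is greedy, which requires }y_s\le x_s+\Delta.\end{cases}\tag{4}$$

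Here, with $c_0=(1-\zeta)(1-\beta)$,

$$\theta=\frac{g\zeta}{1-g+g\zeta},\quad\rho=\frac{g\beta}{1-g+g\zeta},\quad A=\frac{g\zeta(1-\beta)}{1-gc_0},\quad B=\frac{g\beta}{1-gc_0}.$$

Also by (2), $F(s,\text{go})$ is the average of $\Phi$ over the preceding layer. The coefficients satisfy

$$\theta\le\sigma:=A+B<1,\qquad\rho>1\iff g(1+\beta-\zeta)>1.$$

Suppose that $x_s$ is near zero. An underestimate $y_s$ slightly above $\Delta$ makes staying greedy. The update then charges for this mistake along the whole behavior trajectory, and passes an underestimate of about $\rho\Delta$ to the next layer. When $\rho>1$, that is enough to cause the same mistake there.

## Analysis

### Below the threshold

The positive result allows terminations to depend on the state and the option.

**Theorem 1 (Convergence).** *Suppose that $\beta^o(s)-\zeta^o(s)<(1-\gamma)/\gamma$ for all $s$ and $o$, and let $q_0$ be arbitrary.*

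*(a) The expected iteration converges to $q^*$.*

*(b) Let each online round choose its start pair by any rule based on the past, and let $n_k(s,o)$ count the visits to $(s,o)$ in round $k$. If $\sum_k\alpha_kn_k(s,o)=\infty$ almost surely for every pair, then $q_k\to q^*$ almost surely.*

### The expected iteration above the threshold

**Theorem 2 (Cycling).** *Let the terminations be constant, with $\beta-\zeta>(1-\gamma)/\gamma$. There is a deterministic MDP with two options on which the expected iteration has a periodic orbit whose greedy policies are all suboptimal. The orbit attracts a nonempty open set of initializations. If $\zeta=0$, two states suffice.*

The smallest case can be checked by hand. There are two states, and option $i$ leads to state $i$. Changing state pays 1 and staying pays 0. Let $\gamma=0.9$, $\beta=0.5$ and $\zeta=0$. Then $q^*$ equals $4.5$ for staying and $5.5$ for going, and $\mathcal R$ exchanges the two rows below.

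| | (1, stay) | (1, go) | (2, stay) | (2, go) |
|---|---|---|---|---|
| even $k$ | 0 | 5.5 | 4.5 | 1 |
| odd $k$ | 4.5 | 1 | 0 | 5.5 |

Every greedy policy in this sequence gets stuck and collects at most one unit of reward.

### Online learning above the threshold

Small steps might be expected to average such a cycle away. Our main result is that they do not move the threshold.

We use *uniform restarts with floor $p_0$*. Each round starts at a uniformly random state, independently of the past. The option is then drawn by any rule, possibly depending on the state and the past, that gives each option probability at least $p_0$. Uniform and epsilon-greedy choices both qualify.

**Theorem 3 (Online failure).** *Let the terminations be constant, with $\beta-\zeta>(1-\gamma)/\gamma$, and let $p_0\in(0,1/2]$. There are a finite MDP with two options, a constant $C$, and a nonempty open set $U$ of Q-functions with the following properties. They hold under all uniform restarts with floor $p_0$ and all step-size sequences as above.*

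*(a) From every $q_0$, with positive probability, $\mu_k$ is suboptimal for all sufficiently large $k$.*

*(b) From every $q_0\in U$, with probability at least $1-C\sum_k\alpha_k^2$, $\mu_k$ is suboptimal for all $k$.*

*On either event, $q_k$ does not converge to $q^*$.*

Part (a) includes pessimistic starts, so the hypothesis that protects the expected iteration does not give almost sure convergence online.

The proof sends a pulse of underestimation around a long ring, and it must overcome two obstacles. First, with small steps $x_s$ rises toward $\Phi_s$, which can correct the mistake before the next layer has learned it. We slow $x_s$ down by spreading its visits over many copies of the state. Second, a pulse that widens will eventually reach states that have not recovered from its last passage. We therefore include layers that correct their mistake after a bounded time, which cuts the pulse back to a bounded width.

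### The speed-up that remains

Without a terminal state, on-policy value iteration with options of constant termination $\beta$ contracts at rate $\kappa=\gamma\beta/(1-\gamma+\gamma\beta)$. We call $1-\kappa$ its *contraction gap*.

**Corollary 1.** *Let the terminations be constant, with $\zeta<\beta$. Suppose that the expected iteration converges to $q^*$ from every start in every MDP. Then in every MDP without a terminal state, the start $q_0=q^*-\mathbf 1$ gives $q^*-q_k\ge\theta^k\mathbf 1$, where $\theta=\gamma\zeta/(1-\gamma+\gamma\zeta)$ satisfies*

$$\frac{1-\theta}{1-\kappa}\le1+\min\Big(1,\frac{1-\gamma}{\gamma\beta}\Big)\le2.$$

At $\gamma=0.99$ and $\beta=0.5$, no globally convergent constant $\zeta$ widens the contraction gap by as much as three percent.

## Related work

The guarantee of Harutyunyan et al. (2018) adapts the analysis of Retrace by Munos et al. (2016). The first inequality in (3) is a version of the one-sided bound in that analysis. Munos et al. also give an online theorem, but it assumes that the target and trace operators asymptotically commute, which Q(β) does not ensure.

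Harutyunyan et al. (2016) show that $\lambda<(1-\gamma)/(2\gamma)$ suffices for control with uncut traces. Theorem 1 is a condition of the same kind. Bounding the two signs of the error separately is what makes it exact.

Daley et al. (2023) state a control theorem with arbitrary initialization for history-dependent traces. Our two-state example shows that it cannot hold in that generality. For $\beta=1$ and $\zeta=0$, operator (1) is their operator with uniform behavior and with the importance ratio set to zero whenever the action changes. This trace satisfies their condition, and the iteration cycles for $\gamma>1/2$.

Cycles caused by uneven policy evaluation go back to Williams and Baird (1993), and Bertsekas and Tsitsiklis (1996) use a two-state MDP like ours for a similar purpose. Those examples prescribe an update schedule. In Theorem 2 all pairs are updated at once, and the unevenness comes from the traces.

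The closest stochastic results concern Monte Carlo control. Oliviers and Vinnicombe (2026) give counterexamples for exploring starts. Chen (2026) obtains an attracting periodic orbit under nonuniform sampling, with a guarantee similar in form to Theorem 3(b). Those algorithms evaluate the greedy policy by complete rollouts, so they do not cover bootstrapping from a single option or its dependence on $\beta$ and $\zeta$.

The idea of pairing a fast excitation with a slow recovery variable comes from models of nerve impulses (FitzHugh 1961; Nagumo, Arimoto, and Yoshizawa 1962).

## Discussion

The behavior termination of Q(β) affects whether control converges, as well as how fast. Our counterexamples are worst cases and are consistent with good performance on particular tasks.

**Other traces.** In the expected iteration, replace the trace by constants $c_1\in[0,1]$ on greedy options and $c_0\in[0,1-\beta]$ on the others. The proofs of Theorems 1(a) and 2 then give the threshold $\gamma(\beta+c_1)=1$, whatever $c_0$ is. Reweighting only the non-greedy options within this range cannot help.

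**A safeguard.** Long options can be kept for exploration. Multiplying each sampled trace factor by $\lambda\in[0,1]$ replaces $1-\zeta$ by $\lambda(1-\zeta)$ in (1). The proof of Theorem 1 then applies whenever $\gamma(\beta+\lambda(1-\zeta))<1$.

**Limitations.** We do not treat the boundary $\beta-\zeta=(1-\gamma)/\gamma$. The MDP of Theorem 3 is very large, and our lower bound on the probability in part (a) is tiny. That theorem restarts after every option. For $\zeta=0$ this is ordinary episodic learning, but for $\zeta>0$ it differs from following one continuing trajectory. Step sizes based on per-pair visit counts are also outside its scope.

## A. Proof of Proposition 1

We have $\mathcal Rq-q=u-F$ and $q^*-\mathcal Tq=\gamma\mathcal P[(1-\beta)u+\beta W]$. Substituting both in (1) gives (2).

Note that $u(s,\mu(s))\le W(s)\le\max_ou(s,o)$. At a non-greedy pair, the bracket in (2) is the convex combination

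$$\zeta(1-\beta)u+\beta W+(1-\zeta)(1-\beta)F.$$

At a greedy pair it is

$$(\zeta-\beta)u+\beta W+(1-\zeta)F=\zeta u+(1-\zeta)F+\beta(W-u),\tag{5}$$

where $W-u=\max_{o'}q^*(s,o')-q^*(s,o)\in[0,2\|q^*\|]$.

Every bracket is therefore at least $-\max(\|u^-\|,\|F^-\|)$. Hence $\|F^-\|\le\gamma\max(\|u^-\|,\|F^-\|)$, which gives the first inequality in (3).

Every bracket is also at most $\max(\|u\|,\|F\|)+2\|q^*\|$ in absolute value. This gives the third inequality, with $C=2\|q^*\|/(1-\gamma)$.

For the second, use the left side of (5). If $\zeta\ge\beta$, it is a convex combination. Otherwise it is at most $\|u^-\|+(1+\beta-\zeta)\max(\|u^+\|,\|F^+\|)$. ∎

## B. Proof of Theorem 1

It suffices to show that $(u_k)$ is bounded and that, in each coordinate,

$$\liminf F_k\le\liminf u_k\le\limsup u_k\le\limsup F_k.\tag{6}$$

Indeed, (3) and (6) give $\limsup\|u_k^-\|\le\gamma\limsup\|u_k^-\|$, so $u_k^-\to0$. They then give

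$$\limsup\|u_k^+\|\le\limsup\|F_k^+\|\le\gamma'\limsup\|F_k^+\|.$$

The hypothesis says that $\gamma'<1$, so $u_k\to0$.

In the expected iteration $u_{k+1}=F_k$. Thus (6) is immediate, and the last inequality in (3) gives boundedness.

Online, let $d_k(s,o)$ be the conditional expectation of $n_k(s,o)$. By the Markov property, the increment made at each visit has mean $\alpha_k(\mathcal Rq_k-q_k)(s,o)$. Therefore

$$u_{k+1}=u_k+\alpha_kd_k(F_k-u_k)+\alpha_k\xi_k,\tag{7}$$

where $\xi_k$ has conditional mean zero. Durations have geometric tails, so the conditional second moment of $\xi_k$ is $O(1+\|u_k\|^2)$. All of this holds whether or not we condition on the start pair of round $k$ in addition to the past.

In this proof we do condition on it. Then $d_k$ takes finitely many values, and $\xi_k$ vanishes wherever $d_k$ does. The martingale $\sum\alpha_k(n_k-d_k)$ converges, so $a_k:=\alpha_kd_k$ has infinite sum in each coordinate.

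We use the following boundedness theorem (Bertsekas and Tsitsiklis 1996, Proposition 4.7). Let $u_{k+1}=(1-a_k)u_k+a_k(F_k+w_k)$, where $a_k\ge0$ and $F_k$ are determined by the past. Assume that:

- $\sum a_k=\infty$ and $\sum a_k^2<\infty$ in each coordinate;
- $w_k$ has conditional mean zero and conditional second moment $O(1+\|u_k\|^2)$;
- $\|F_k\|\le\gamma\|u_k\|+C$ for constants $\gamma<1$ and $C$.

Then $(u_k)$ is bounded almost surely.

The theorem applies with $w_k=\xi_k/d_k$, taken as zero where $d_k=0$. By boundedness, $\sum\alpha_k\xi_k$ converges almost surely. Put $v_k=u_k+\sum_{j\ge k}\alpha_j\xi_j$. Then $v_k-u_k\to0$ and

$$v_{k+1}=(1-a_k)v_k+a_k(F_k+v_k-u_k).$$

Since $a_k\to0$ and $\sum a_k=\infty$, this averaging recursion yields (6). ∎

## C. Proof of Theorem 2

Take a ring with $g=\gamma$ and an even number $m$ of layers, each with one state and gap 1. Then $\rho>1$. Put

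$$\varphi=\frac{A}{1-B}\in[0,1),\qquad f=\frac{\rho}{1-\theta\varphi^{m-1}}.$$

Choose $m$ so large that $f(1-\varphi^{m-1})>1$. If $\zeta=0$, then $\varphi=0$ and $m=2$ suffices.

With indices modulo $m$ and $\varphi^0=1$, we claim that the errors

$$x_{k-j}=f\varphi^j\quad(0\le j<m),\qquad y_i=x_{i-1}\quad(\text{all }i)$$

at step $k$ define an orbit.

At state $k+1$ we have $y-x=f(1-\varphi^{m-1})>1$. Staying is strictly greedy there, and (4) gives $\Phi_{k+1}=\theta f\varphi^{m-1}+\rho=f$.

At state $k-j$ with $0\le j\le m-2$, we have $y=\varphi x\le x$. Going is strictly greedy there, and $\Phi_{k-j}=f\varphi^j(A+B\varphi)=f\varphi^{j+1}$.

The update sets both $x_i$ and $y_{i+1}$ to $\Phi_i$, which gives the claimed errors at step $k+1$. Every greedy policy on the orbit stays at one state, so it is suboptimal.

All comparisons on the orbit are strict, so nearby points have the same greedy policies. By (4), their distance to the orbit shrinks by a factor of at most $\sigma$ per step. ∎

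## D. Proof of Theorem 3

We construct the MDP, show that a pulse circulates forever in a deterministic system with small arbitrary perturbations, and then show that the algorithm follows such a system.

### D.1 The MDP

Choose $g<\gamma$ with $g(1+\beta-\zeta)>1$, so that $\rho>1$. A ring step is followed by another step of the same execution with probability $\chi=(g/\gamma)(1-\zeta)\in(0,1)$. Put

$$K=\frac{2}{p_0\chi^2(1-\chi)},\qquad\kappa=\frac{B}{1-A}\in(0,1).$$

Choose $\varepsilon\in(0,1/4)$ so small that the sequence $\Delta_1=1$, $\Delta_{j+1}=\rho\Delta_j-2\varepsilon$ increases, necessarily to infinity, and

$$\Delta_3>\rho+\varepsilon,\qquad8\varepsilon\le Be^{-3K},\qquad96K\rho\varepsilon\le\kappa(1-\sigma).\tag{8}$$

Put $\varepsilon'=(1+\sigma)\varepsilon/2$ and $h=\varepsilon/(4K\rho^2)$.

For $L\ge3$, write $G=\Delta_L$, $J=2\rho G/(1-\sigma)$ and $w=1/(4KJ)$. Choose $L$ so large that

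$$\sigma^{L-3}(\rho+\varepsilon)\le\varepsilon,\qquad w+\frac4{\kappa G}\le\frac h2,\qquad\kappa Gh\ge12e^{3K}.\tag{9}$$

Put $\Delta_0=J+2$ and $H=2J+3$. A large integer $n$ will be chosen next, and a large even integer $m$ last.

The ring consists of $m$ consecutive *cells*, each with layers $0,\dots,L$. Layer $j$ has gap $\Delta_j$ and $N_j$ states, where

$$N_0=1,\qquad N_L=n,\qquad N_2=nN_3,\qquad N_j=n^2N_{j+1}\quad(1\le j<L,\ j\ne2).$$

When an option quits, it takes one of two equally likely actions, with rewards $H$ and $-H$. The rewards of the moves are scaled to give the required means.

Each state $s$ in layer $j$ also has $f_j$ *feeder* states outside the ring, with $f_0=n-1$ and $f_j=n^2-1$ for $j\ge1$. At a feeder, the go option of $s$ moves to $s$ with probability $g/\gamma$. All other outcomes are terminal, and feeder rewards are zero. Values at feeders never affect increments at ring pairs.

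Use (7), now without conditioning on the start pair. Let $b_k(s,o)\in[p_0,1]$ be the probability of choosing $o$ at a start in $s$, and let $\bar d=|\mathcal S|d_k$. For $s$ in layer $j$,

$$\bar d(s,\text{go})=b_k(s,\text{go})+\chi\sum_{\text{feeders }s'}b_k(s',\text{go option of }s),$$

$$(1-\chi)\,\bar d(s,\text{stay})=b_k(s,\text{stay})+\frac{\chi}{N_j}\sum_{s'\text{ in the next layer}}\bar d(s',\text{go}).$$

So $\bar d$ lies between $p_0\chi^2$ and $1/(1-\chi)$ times a nominal value. For going, that value is $n$ in layer 0 and $n^2$ elsewhere. For staying, it is $1+n^2N_1$ in layer 0, $1+n$ in layer 2, and $2$ elsewhere.

Let round $k$ last $\tau_k=\alpha_knp_0\chi^2/|\mathcal S|$ units of time, and call $\alpha_kd_k/\tau_k$ the *rate* of a pair. From here on, $x_j$ and $y_j$ denote the variables at any state of layer $j$ in the cell under discussion. Under every permitted exploration rule the rates are as follows.

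| Variables | Rate |
|---|---|
| $x_0$, and $y_j$ for $j\ge1$ (fast) | at least $n$ |
| $y_0$ and $x_2$ | in $[1,K]$ |
| $x_j$ for $j\ne0,2$ (slow) | in $[1/n,K/n]$ |

### D.2 Perturbed paths

Put $\eta=1/n$. A *path* assigns locally Lipschitz functions $x_s(t)$ and $y_s(t)$ to the ring states, all zero at $t=0$. At each time, each state is in one of two modes, which determines its *output* $\Phi_s$:

- It *fires*: $y_s\ge x_s+\Delta-\eta$ and $\Phi_s=\theta x_s+\rho\Delta$.
- It *idles*: $y_s\le x_s+\Delta+\eta$ and $\Phi_s=Ax_s+By_s$.

For almost every $t$, we require

$$\dot x_s=a_s(t)\,(\Phi_s-x_s+e_s(t)),\qquad\dot y_s=a_s'(t)\,(I_s-y_s+e_s'(t)).$$

The rates $a_s,a'_s$ obey the table, and $|e_s|,|e_s'|\le\eta$. The *input* $I_s$ is the average output of the preceding layer. We call $\Phi_s$ and $I_s$ the *targets* of $x_s$ and $y_s$. A cell's input is that of its layer 0, and its output is the average output of its layer $L$.

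One exception starts the pulse. The input of cell 0 is set to $G$ on $[0,h]$ and to $0$ on $(h,2)$.

Below, $o(1)$ refers to $n\to\infty$ and is uniform over paths, times, states and $m$. We take $n$ sufficiently large throughout and use six elementary facts.

**Bounds.** Let $\omega=2\eta/(1-\sigma)$. While all variables lie in $[-\omega,J]$, layer 0 cannot fire, and all targets lie in $[-\sigma\omega,J-\rho G]$. The drift at the boundary then points strictly inward. So the variables remain in $[-\omega,J]$.

**Extension.** Paths exist, and a path on a bounded interval extends to all times. Use constant rates and zero perturbations, and hold each mode until its inequality becomes tight. The two inequalities overlap by $2\eta$ and speeds are bounded, so switches do not accumulate.

**Comparison.** Suppose a variable $v$ has rate at least $a$ and target at most $Z$ on $[t,t']$. Then

$$v(t')\le Z+\eta+(v(t)-Z)^+e^{-a(t'-t)}.$$

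The symmetric lower bound also holds. A fast variable thus inherits any constant bound on its target, up to $o(1)$, after a delay $n^{-1/2}$. No delay is needed if it satisfies the bound initially. A slow variable changes by $o(1)$ over any interval whose length is bounded independently of $n$.

**Tracking.** In a cell with input $I$, put $z=\kappa y_0$. Then

$$\dot z=a(t)(\kappa I-z+o(1)),\qquad a(t)\in[1,K],\qquad|\dot z|\le2KJ.\tag{10}$$

Layer 0 always idles, so its output minus $x_0$ equals $(1-A)(z-x_0)$. Since $x_0$ is fast, $|x_0-z|\le(\eta+2KJ/n)/(1-A)$ at all times. The output of layer 0 is therefore $z+o(1)$. Since $y_1$ is fast, $y_1=z+o(1)$ at all times.

**Damping.** Let $j\ge1$, and let $Z\in[\varepsilon,\Delta_j)$ be a constant. Suppose that $y_j\le Z+o(1)$ on an interval and $x_j\le Z+o(1)$ at its start. Then layer $j$ idles throughout, because $x_j\ge-\omega$. It follows that $x_j$ stays at most $Z+o(1)$, and the layer's outputs are at most $\sigma Z+o(1)$.

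Suppose also that $j\le3$, that $Z\le\rho+\varepsilon$, and that the $x$ variables of the cell's later layers start at most $\varepsilon+o(1)$. We can then repeat the argument in the next layer with $\max(\sigma Z,\varepsilon)$ in place of $Z$, and so on. After a delay $o(1)$, layers $j,\dots,L$ all idle. By (9), the cell's output is then at most $\sigma\varepsilon+o(1)\le\varepsilon'$. There is no delay if all variables of the cell start at most $\varepsilon$.

**Rest.** Say that a cell *rests* when all its variables are at most $\varepsilon$. Suppose that all its states idle and its input is at most $\varepsilon'$. If its largest variable $M$ is at least $\varepsilon$, every target is at most $\max(\sigma M,\varepsilon')\le M-(\varepsilon-\varepsilon')$. So $M$ decreases at speed at least $(\varepsilon-\varepsilon')/(2n)$.

States with variables below $1/2$ must idle. Hence a resting cell keeps resting, with output at most $\varepsilon'$, for as long as its input is at most $\varepsilon'$.

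### D.3 One cell

Put $T=6+\log J+2nJ/(\varepsilon-\varepsilon')$, which does not depend on $m$.

**Lemma 1.** *Suppose a cell rests at time $t$ and its input is at least $G$ on $[t+w,t+h]$.*

*(a) There is a time $t^+\in[t+w,t+h/2]$ such that the cell's output is at most $\varepsilon'$ on $[t,t^+]$. On $[t^++w,t^++h]$, layer $L$ fires and the cell's output is at least $G$.*

*(b) Suppose also that the input is at most $\varepsilon'$ on $[t+2,\bar t\,]$, where $\bar t\ge t+T$. Then the output is at most $\varepsilon'$ on $[t+2,\bar t\,]$, and the cell rests at $\bar t$.*

*Proof.* **The rise of $z$.** Let $t^+$ be the first time after $t$ at which $z=1-\varepsilon$. The speed bound in (10) gives $t^+-t\ge(1-2\varepsilon)/(2KJ)\ge w$.

On $[t+w,t+h]$ we have $\dot z\ge\kappa G/2$ whenever $z\le\kappa G/4$. This has three consequences.

- By (9), $t^+\le t+h/2$.
- The climb from $1-\varepsilon$ to $1+2\varepsilon$ takes at most $6\varepsilon/(\kappa G)$, which is at most $w/2$ by (8).
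- By (9), $z(t+h)\ge\kappa Gh/4\ge3e^{3K}$.

Whatever the later input, $\dot z\ge-K(z+o(1))$ while $z>0$. Therefore

$$z\ge1+2\varepsilon\ \text{ on }[t^++w/2,\,t+3],\qquad z(t+3)>2.\tag{11}$$

**The front.** On $[t,t^+]$, damping with $j=1$ and $Z=1-\varepsilon$ bounds the cell's output by $\varepsilon'$.

In either mode, the target of $x_2$ exceeds $x_2$ by at most $\rho\Delta_2+o(1)$. Since $\Delta_2<\rho$, we get $\dot x_2\le K\rho^2$. Thus $x_2\le3\varepsilon/2$ on $[t,t+2h]$, and the slow variables satisfy the same bound there.

By (11) and tracking, layer 1 fires on $[t^++w/2,t+2h]$. A firing layer $j$ has outputs at least

$$\rho\Delta_j-o(1)=\Delta_{j+1}+2\varepsilon-o(1).$$

For $j<L$, this forces layer $j+1$ to fire after a delay $o(1)$. By induction, layer $L$ fires on $[t^++w/2+o(1),t+2h]$. This interval contains $[t^++w,t^++h]$, and the output on it is at least $\rho G-o(1)\ge G$. This proves (a).

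**Layer 2 stops firing.** Assume the hypothesis of (b). Let $t'$ be the first time after $t+3$ at which $z=2$. From $t+2$ on, the perturbed target of $z$ is below $1/4$. Hence $t'\le t+3+\log J$, and

$$z\le\tfrac14+\tfrac74e^{-2}<\tfrac12\quad\text{on }[t'+2,\bar t\,].$$

The length of $[t,t'+3]$ is bounded independently of $n$, so the slow variables are at most $\varepsilon+o(1)$ on it. On that interval, the outputs of layer 1 are at most $\rho+\varepsilon+o(1)$ in either mode. From $t'+2$ on, the single-layer damping bound with $Z=1/2$ shows that layer 1 idles with outputs at most $1/2$. Thus

$$y_2\le\rho+\varepsilon+o(1)\ \text{ on }[t,\bar t\,],\qquad y_2\le\tfrac12+o(1)\ \text{ on }[t'+3,\bar t\,].\tag{12}$$

In particular, a state of layer 2 can fire only if $x_2\le y_2-\Delta_2+\eta\le3\varepsilon+o(1)$.

Layer 1 fires throughout $[t^++w/2,t']$, so $y_2\ge1$ on $[t+h,t']$. The target of $x_2$ is then at least $B-o(1)$ in either mode. Its rate is at least 1, so $x_2\ge B/2$ on $[t+3/2,t']$. Its rate is at most $K$, so by (8),

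$$x_2\ge\tfrac12Be^{-3K}-o(1)\ge4\varepsilon-o(1)\quad\text{on }[t+3/2,\,t'+3].$$

Layer 2 therefore idles on this interval. By (12), it continues to idle until $\bar t$.

**The tail.** Whenever $x_2\ge y_2$ and $x_2\ge1$, the state idles and $x_2$ decreases. So (12) gives $x_2\le\rho+\varepsilon+o(1)$ on $[t,\bar t\,]$. The outputs of layer 2 are thus at most $\sigma(\rho+\varepsilon)+o(1)\le\rho+\varepsilon$ on $[t+3/2,\bar t\,]$.

Apply damping with $j=3$ and $Z=\rho+\varepsilon$, which (8) permits. On $[t+2,\bar t\,]$, layers $3,\dots,L$ idle and the cell's output is at most $\varepsilon'$.

From $t'+3$ on, the whole cell idles. By the rest property, it rests after a further time $2nJ/(\varepsilon-\varepsilon')$ and keeps resting until $\bar t$. ∎

### D.4 The pulse circulates

Fix $n$ large enough for the above, and take an even $m\ge T/w$.

**Lemma 2.** *On every path, at every time $t\ge2$, some state fires.*

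*Proof.* Index the cells modulo $m$. We construct times $t_i$ with the following properties.

- $P_i$: cell $i$ rests at $t_i$, and its input is at least $G$ on $[t_i+w,t_i+h]$.
- $Q_i$: the input of cell $i$ is at most $\varepsilon'$ on $[t_i+2,t_{i+m}]$.

Start with $t_0=0$, for which $P_0$ holds. Whenever $P_i$ holds, let $t_{i+1}=t_i^+$ be the time from Lemma 1(a).

For $1\le i\le m$, the output of cell $i-1$ is at most $\varepsilon'$ on $[0,t_i]$. For $i=1$ this is Lemma 1(a). If it holds for some $i<m$, then cell $i$ rests on $[0,t_i]$ with output at most $\varepsilon'$. Lemma 1(a) for cell $i-1$ completes $P_i$, and Lemma 1(a) for cell $i$ extends the output bound to $t_{i+1}$. This proves $P_0,\dots,P_{m-1}$ and $Q_0$.

Now assume $P_0,\dots,P_{i+m-1}$ and $Q_i$. Since $t_{i+m}\ge t_i+mw\ge t_i+T$, Lemma 1(b) shows that cell $i$ rests at $t_{i+m}$. Together with Lemma 1(a) for index $i+m-1$, this gives $P_{i+m}$. The output of cell $i$ is at most $\varepsilon'$ on $[t_i+2,t_{i+m}]$ by part (b), and on $[t_{i+m},t_{i+m+1}]$ by part (a). This gives $Q_{i+1}$.

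Consequently some state fires throughout $[t_i+w,t_i+h]$ for every $i\ge1$. We have $w\le t_{i+1}-t_i\le h/2$, so these intervals overlap and cover $[2,\infty)$. ∎

### D.5 From paths to the algorithm

All vectors in this section are restricted to ring pairs. Fix one path on $[0,2]$, and let $v^*$ be its endpoint. Suppose that $\|u_{k_0}-v^*\|\le\eta/8$ at some round $k_0$, and condition on the history so far. For $k\ge k_0$, define

$$v_k=v^*+\sum_{j=k_0}^{k-1}\alpha_jd_j(F_j-u_j),\qquad M_k=\sum_{j=k_0}^{k-1}\alpha_j\xi_j.$$

By (7), $u_k-v_k=u_{k_0}-v^*+M_k$. Let $\nu$ be the first $k\ge k_0$ with $\|M_k\|>\eta/8$ or $\|u_k\|>J+1$.

Before $\nu$ we have $\|v_{k+1}-v_k\|\le C_1\alpha_k$, and the conditional second moments of $\xi_k$ are bounded. Both bounds depend only on the MDP. Assume for now that $C_1\alpha_k\le\eta/8$ for all $k\ge k_0$.

Interpolate $(v_k)$ linearly from time 2, giving round $k$ the length $\tau_k$. During that round, declare that a state fires exactly when $\mu_k$ stays there. For $k<\nu$, the interpolation is within $\eta/2$ of $u_k$. The greedy inequalities in (4) therefore imply the mode inequalities of a path. With the modes fixed, (4) is 1-Lipschitz, so the perturbations are at most $\eta$.

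The fixed initial path followed by this interpolation is thus a path up to round $\nu$. If $\nu<\infty$, the bounds on paths give $\|v_\nu\|\le J$, so stopping forces $\|M_\nu\|>\eta/8$. Doob's inequality for the stopped martingale yields

$$\Pr(\nu<\infty)\le C\sum_{k\ge k_0}\alpha_k^2.\tag{13}$$

Take $C\ge(8C_1/\eta)^2$. Then (13) is trivial when the assumption on $\alpha_k$ fails, so it holds for all step sizes.

On the event $\nu=\infty$, Lemma 2 shows that every $\mu_k$ with $k\ge k_0$ stays at some ring state and is therefore suboptimal. Taking $k_0=0$ and $U=\{q:\|q^*-q-v^*\|<\eta/8\}$ proves part (b).

For part (a), choose $k_1$ such that $C\sum_{k\ge k_1}\alpha_k^2\le1/2$ and $2H\alpha_k\le\eta/8$ for all $k\ge k_1$. Condition on any history up to $k_1$.

Consider a round that starts at a prescribed ring pair and quits at once with a prescribed reward $\pm H$. It has conditional probability at least $p_0(1-g/\gamma)/(2|\mathcal S|)$. It changes only that pair's value, from $q$ to $(1-\alpha_k)q\pm\alpha_kH$.

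Every coordinate of $q^*-v^*$ lies in $(-H,H)$. Since $\sum\alpha_k=\infty$, finitely many such rounds carry a value across its coordinate of $q^*-v^*$, with overshoot at most $2H\alpha_k\le\eta/8$. Treating the ring pairs in turn gives a finite sequence of rounds, of positive probability, after which $\|u_{k_0}-v^*\|\le\eta/8$. By (13), all later greedy policies are then suboptimal with conditional probability at least $1/2$. ∎

## E. Proof of Corollary 1

Suppose that $u\ge a\mathbf 1$ with $a\ge0$, and let $f$ be the smallest entry of $F$. By the two forms of the bracket in Appendix A, each bracket in (2) is at least $(1-c)a+cf$.

Without a terminal state, $\mathcal P$ is stochastic. So $f\ge\gamma((1-c)a+cf)$ for one of the two values of $c$. Both are at most $1-\zeta$, and therefore

$$f\ge\frac{\gamma(1-c)}{1-\gamma c}\,a\ge\theta a.$$

Induction gives $u_k\ge\theta^k\mathbf 1$.

By Theorem 2, the hypothesis implies $\gamma(\beta-\zeta)\le1-\gamma$. Hence $1-\gamma+\gamma\zeta\ge\max(1-\gamma,\gamma\beta)$, and

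$$\frac{1-\theta}{1-\kappa}=1+\frac{\gamma(\beta-\zeta)}{1-\gamma+\gamma\zeta}\le1+\frac{1-\gamma}{\max(1-\gamma,\gamma\beta)}.\qquad∎$$
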